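# Certified Adversarial Robustness without Sacrificial Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-dependent randomized smoothing moves robustness to where it is needed, at the expense of other inputs called *sacrificial points*. We determine which sacrifices are necessary. We compare all input-dependent smoothing schemes with uniform noise on a Euclidean ball, at the same $p$th moment of noise, $2\le p\le\infty$. For small noise, a profile $W$ of gains and losses in certified radius is attainable exactly when it satisfies the Hardy inequality $\int Wv^2\le\frac{2}{d(d+p)}\int|\nabla v|^2$. At every noise level, all certified radii can be increased simultaneously if and only if $d\ge3$, $p<\infty$, and the noise may be biased. In every other case, ball smoothing is the only scheme without a sacrificial point. The main tool is a Cramér–Rao inequality in total variation. We also show that radii near $N$ arbitrary data points can be multiplied by order $\sqrt{d/\log N}$, which is optimal, with no sacrifice anywhere.

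**Keywords:** Adversarial robustness, randomized smoothing, Hardy inequality, Stein's phenomenon

## 1. Introduction

A classifier deployed in a safety-critical system should come with a guarantee at every input it may encounter. Randomized smoothing supplies such guarantees by averaging a model over random perturbations of its input (Lecuyer et al., 2019; Cohen et al., 2019). The choice of noise is therefore central. Yang et al. (2020) optimize the shape of a single noise distribution, while Alfarra et al. (2022) and Súkeník et al. (2022) let its scale vary with the input.

Anderson and Sojoudi (2022) argue that the noise should be *biased* as well as input-dependent, and they orient the bias using the nearest training point. Their method shrinks the radius at some inputs. They call these inputs sacrificial points and regard them as unavoidable. For the true radii of one fixed classifier this is hard to dispute, since a decision boundary that moves must approach something.

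Smoothing schemes, however, are usually judged by the certificate they give for all base classifiers at a given amount of noise. In that comparison the answer is far from clear. *Must a scheme that improves on the best standard certificate somewhere fall below it somewhere else? If so, where, and by how much?*

### 1.1. Contributions

We answer these questions with no parametric assumption on the smoothing measures. We first prove that the gain of a scheme is bounded, after local averaging, by the negative divergence of its bias (Theorem 6). With unbiased or bounded noise, every gain is paid for by nearby losses, in every dimension (Theorem 7). For general biased noise we characterize the attainable gains and losses in the small-noise limit, with the sharp constant (Theorem 9). We then decide exactly when sacrificial points can be avoided altogether (Theorem 10). Finally, we show that the improvement available for free near training data is polynomial in the dimension (Theorem 11).

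## 2. Generalized Smoothing: Review, Sacrificial Points, and Related Works

### 2.1. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its operator norms, and $s_\pm=\max\{\pm s,0\}$. The open unit ball $B\subset\mathbb R^d$ has volume $\omega_d$, and $Z$ is uniform on $B$. We set $c_d=\omega_{d-1}/\omega_d$, which lies in $[\sqrt d/3,\sqrt d]$. An exponent $p\in[2,\infty]$ is fixed throughout, and $a=E|Z|^p=d/(d+p)$ when $p<\infty$. Total variation distance is $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

A *scheme* is a family $\mu=\{\mu_x:x\in\mathbb R^d\}$ of probability measures on $\mathbb R^d$. It turns a soft classifier $g\colon\mathbb R^d\to\mathbb R$ into
$$g^\mu(x)=E_{\epsilon\sim\mu_x}g(x+\epsilon),\qquad f^\mu=\operatorname{sign}g^\mu .$$
We call $x+\epsilon$ the *output* and denote its law by $P_x$. The *bias* is $b(x)=E_{\epsilon\sim\mu_x}\epsilon$, and $\mu$ is *unbiased* if $b\equiv0$.

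### 2.2. Review of Black-Box Certificates

Any radius can be certified by adding enough noise, so schemes must be compared at equal noise.

**Definition 1** *A scheme is* within the budget $(p,R)$ *if, for every $x$, it satisfies $E_{\epsilon\sim\mu_x}|\epsilon|^p\le aR^p$ when $p<\infty$, or $|\epsilon|\le R$ almost surely when $p=\infty$.*

The budget is a proxy for accuracy: it gives $|g^\mu-g|\le R$ for every $1$-Lipschitz $g$. For a margin $m\in(0,1)$, define
$$r^\mu(x,m)=\inf\{|\delta|:\mathrm{TV}(P_x,P_{x+\delta})\ge m\}.$$
The following standard fact shows that this is the exact radius certifiable from the margin.

**Proposition 2** *If $g$ is Borel, $\sup g-\inf g\le1$, and $|g^\mu(x)|\ge m$, then $f^\mu(x+\delta)=f^\mu(x)$ whenever $|\delta|<r^\mu(x,m)$. No larger radius is valid for all such $g$.*

**Proof** We have $|g^\mu(x+\delta)-g^\mu(x)|\le\mathrm{TV}(P_x,P_{x+\delta})$. Conversely, if $P_x(A)-P_{x+\delta}(A)\ge m$, then $g=1_A-P_x(A)+m$ has $g^\mu(x)=m$ and $g^\mu(x+\delta)\le0$. ■

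Our benchmark is *ball smoothing*, $\epsilon=RZ$. Let $\Omega(t)=\operatorname{vol}(B\cap(B+te_1))/\omega_d$. This function is strictly decreasing and log-concave on $[0,2)$, with $\Omega'(0)=-c_d$. Ball smoothing has the radius
$$r_R(m)=R\,\Omega^{-1}(1-m)$$
at every input. By the coarea formula and the isoperimetric inequality, no input-independent measure within the budget does better to first order in $m$. This is also the case of constant $b$ and constant gain in Theorem 6.

### 2.3. Sacrificial Points

**Definition 3** *A point $x$ is* sacrificial *for $\mu$ if $r^\mu(x,m)<r_R(m)$ for some $m$. The* sensitivity *and the* gain *of $\mu$ at $x$ are*
$$L(x)=\limsup_{\delta\to0}\frac{\mathrm{TV}(P_x,P_{x+\delta})}{|\delta|},\qquad \gamma(x)=1-\frac{R\,L(x)}{c_d}.$$
*The scheme is* regular *if $L$ is bounded, or equivalently if $x\mapsto P_x$ is Lipschitz in total variation.*

**Proposition 4** *It holds that $\liminf_{m\downarrow0}r^\mu(x,m)/r_R(m)=1/(1-\gamma(x))$. In particular, a scheme without sacrificial points is regular and has $\gamma\ge0$.*

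**Proof** If $L'>L(x)$, then $r^\mu(x,m)\ge m/L'$ for small $m$. If $0<L'<L(x)$, there are $\delta_n\to0$ with $\mathrm{TV}(P_x,P_{x+\delta_n})\ge L'|\delta_n|=:m_n$, so $r^\mu(x,m_n)\le m_n/L'$. Finally, $r_R(m)/m\to R/c_d$. ■

### 2.4. Related Works

Anderson and Sojoudi (2022) show that unbiased noise leaves affine classifiers unchanged, which does not limit its certificate. Súkeník et al. (2022) show that the variance of centered normal noise can change only slowly in high dimension. Denoised and adaptive smoothing (Salman et al., 2020; Lyu et al., 2024) are biased schemes with valid certificates, and Cardoso et al. (2026) prove that guiding the denoiser raises the margin under additional assumptions. None of these works describes the trade-off between inputs over all schemes.

In differential privacy, Geng et al. (2019) find the best scalar additive noise for total variation, and Wei et al. (2026) prove that normal noise is asymptotically optimal among additive mechanisms at strong privacy levels. Nikolov and Tang (2024) bound all unbiased mechanisms, but not with sharp constants. Balle and Wang (2018) and Kim et al. (2022) lower the error of the Gaussian mechanism by James–Stein shrinkage.

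The closest ideas come from statistical decision theory. For a *fixed* noise distribution, the usual location estimator can be improved everywhere precisely from dimension three onward, under regularity conditions (Stein, 1956; James and Stein, 1961; Brown, 1966). Levit (1982) relates second-order improvements to positive solutions of elliptic equations. Our constructions use these ideas and the multiple shrinkage of George (1986), and our widening weights follow Blyth (1951).

The classical impossibility results do not apply here, because our competitor chooses the noise distribution itself, separately at every input. Van Trees inequalities (Gill and Levit, 1995; Young, 2026) rest on Fisher information or related divergences. Total variation does not control Fisher information, which is infinite for ball smoothing. To our knowledge, the inequality that replaces them below is new, as are the rigidity results and the characterization that it yields.

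## 3. Smoothing with Unbiased or Bounded Noise

### 3.1. A Cramér–Rao Inequality in Total Variation

The gain cannot be bounded at a single input, since $P_x$ may be locally constant. We therefore average it against slowly varying weights.

**Definition 5** *A smooth, positive, integrable function $\phi$ is* $\theta$-slow *if $|D^j\phi|\le\theta^j\phi$ for $j=1,2,3$. Its* associated weight *is $\pi=(\phi*q)/\int q$, where $q(z)=(1-|z|^p)_+/p$ for $p<\infty$ and $q=1_B$ for $p=\infty$.*

**Theorem 6** *There is $\theta_0=\theta_0(d,p)>0$ with the following property. If $\pi$ is associated with a $\theta_0$-slow function and $\mu$ is a regular scheme within the budget $(p,1)$, then*
$$d\int\pi\gamma\le\int\nabla\pi\cdot b\quad\text{if }p<\infty,\qquad\qquad\int\pi\gamma\le0\quad\text{if }p=\infty .$$

**Proof** See Appendix A. ■

Informally, $\gamma\le-\frac1d\operatorname{div}b$: robustness is gained only where the bias field converges. The inequality has no error term, and ball smoothing attains equality.

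### 3.2. Every Gain Is Paid for Nearby

**Theorem 7** *Let $\mu$ be a regular scheme within the budget $(p,R)$, and suppose that $\mu$ is unbiased or that $p=\infty$. Then, for all $x_0\in\mathbb R^d$ and $0<t\le t_0(d,p)$,*
$$\int\gamma(x)_+\,e^{-t|x-x_0|/R}\,dx\le3\int\gamma(x)_-\,e^{-t|x-x_0|/R}\,dx .$$
*If $\mu$ has no sacrificial point, then $\mu$ is ball smoothing.*

**Proof** See Appendix A. ■

Thus, varying the scale or shape of centered noise can only redistribute robustness, and only over distances of order $R/t_0$.

## 4. Extension to Locally Biased Noise

### 4.1. The Attainable Gains

With bias, gains and losses can be far apart. Over regions of fixed size they then occur at order $R^2$.

**Definition 8** *A bounded, uniformly continuous function $W\colon\mathbb R^d\to\mathbb R$ is* attainable *if, for every $\eta>0$ and all sufficiently small $R$, some scheme within the budget $(p,R)$ has $\gamma\ge R^2(W-\eta)$ everywhere.*

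**Theorem 9** *A bounded, uniformly continuous $W$ is attainable if and only if*
$$\int Wv^2\le\frac{2}{d(d+p)}\int|\nabla v|^2\qquad\text{for all }v\in C_c^\infty(\mathbb R^d),\tag{1}$$
*where the constant is zero for $p=\infty$. It is attainable by unbiased schemes if and only if $W\le0$.*

**Proof** See Appendix A. ■

Since $W$ may change sign, (1) says exactly which losses pay for which gains. For an example with no losses, let $d\ge2$. By the classical Hardy inequality and scaling, $A/(1+|x|^2)$ is attainable if and only if $A\le\frac{(d-2)^2}{2d(d+p)}$.

### 4.2. Robustifying Everywhere

The next result holds at every noise level and concerns all margins.

**Theorem 10** *Let $R>0$. If $d\ge3$ and $p<\infty$, then some scheme within the budget $(p,R)$ satisfies*
$$\gamma(x)>0\quad\text{and}\quad r^\mu(x,m)>r_R(m)\qquad\text{for all }x\in\mathbb R^d,\ m\in(0,1).\tag{2}$$
*If $d\le2$ or $p=\infty$, then ball smoothing is the only scheme within the budget that has no sacrificial point.*

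**Proof** See Appendix A. ■

By Theorem 7, every scheme satisfying (2) is biased. Such a scheme has smaller sensitivity, at every input, than any input-independent measure within the budget. Its certified regions contain larger Euclidean balls than those of ball smoothing, so it improves on ball smoothing in every attack norm at once.

## 5. Robustifying Near Training Data

The gains above are small, but in high dimension they can be made large where it matters. Given data $x_1,\dots,x_N$, let $H(x)=\min_i|x-x_i|$. Near the data, our scheme outputs the data point nearest to a heavily perturbed input. Far from the data, it mostly applies ball smoothing with a slight bias toward the data.

**Theorem 11** *There are absolute constants $c,C>0$ such that the following hold for the budget $(2,R)$.*

1. *If $2\le N\le e^{cd}$, then for any $x_1,\dots,x_N$ some scheme within the budget satisfies (2) and*
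$$r^\mu(x,m)\ge\min\Big\{c\sqrt{d/\log N}\;r_R(m),\ R/4\Big\}\qquad\text{for all }m\text{, whenever }H(x)\le R/4 .$$
2. *If $49^2\le N\le49^d$, then there are $x_1,\dots,x_N$ such that every scheme within the budget has a point $x$ with $H(x)\le R/4$ and $\liminf_{m\downarrow0}r^\mu(x,m)/r_R(m)\le C\sqrt{d/\log N}$.*

**Proof** See Appendix A. ■

The rate $\sqrt{\log N}$ is familiar from random partitions of finite Euclidean sets, where it follows from Charikar et al. (1998) and dimension reduction. What Theorem 11 adds is that this rate costs neither radius nor noise anywhere in $\mathbb R^d$. Part 2 allows arbitrary sacrifices, so for worst-case data they buy at most a constant factor.

## 6. Conclusions

Sacrificial points are unavoidable for unbiased noise, for bounded noise, and in dimensions one and two. In all other cases local bias removes them, and a sharp Hardy inequality describes what can be gained at small noise. These results compare black-box certificates at equal margin and equal noise. They do not bound the accuracy of a particular trained model, and the constants in Theorem 11 are not optimized. Open directions include non-Euclidean budgets and the exact set of attainable gains at a fixed noise level.

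## Appendix A. Proofs

By scaling we take $R=1$, except in the proof of Theorem 9. Constants may depend on $d$, $p$, and fixed auxiliary functions, except in the proof of Theorem 11, where they are absolute.

For $0\le u\in BV_{\rm loc}$ and a locally Lipschitz field $F$ such that $u|F|$ and $u\operatorname{div}F$ are integrable, integration by parts with a cutoff gives
$$\int u\operatorname{div}F\le\int|F|\,d|Du|.\tag{3}$$

### A.1. Two Lemmas

The idea is to fix the output $y$ and study its likelihood as a function of the input.

**Lemma 12** *If $\mu$ is regular, then $P_x(dy)=K_y(x)\lambda(dy)$ for a probability measure $\lambda$ and a jointly Borel $K\ge0$. For $\lambda$-almost every $y$ we have $K_y\in BV_{\rm loc}$, and for all continuous integrable $\pi\ge0$,*
$$\iint\pi\,d|DK_y|\,d\lambda(y)\le\frac d{c_d}\int\pi L=d\int\pi(1-\gamma).\tag{4}$$

**Proof** Let $\lambda=\sum_{n\ge1}2^{-n}P_{z_n}$ for a dense sequence $(z_n)$. By continuity, $\lambda$ dominates every $P_x$, and the densities can be chosen jointly Borel. By Fubini's theorem, almost every $K_y$ is locally integrable.

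Let $\varphi_\eta$ be a mollifier and $e$ a unit vector. Fatou's lemma, applied to difference quotients, gives
$$\tfrac12\int|e\cdot\nabla(\varphi_\eta*K_y)(x)|\,d\lambda(y)\le\varphi_\eta*L(x).$$
The average of $\frac12|e\cdot z|$ over unit vectors $e$ is $c_d|z|/d$. Average over $e$, integrate against $\pi$, and let $\eta\to0$. Lower semicontinuity of the variation and Fatou's lemma give (4). ■

The next lemma is a weighted Poincaré inequality of the type in Boas and Straube (1988).

**Lemma 13** *Let $j\in\{0,1\}$. If $\int_B\psi=0$ and $|\psi(z)|\le A(1-|z|)^j$, then every $u\in BV(B)$ satisfies $|\int_B\psi u|\le CA\int_B(1-|z|)^{j+1}d|Du|$.*

**Proof** Let $\zeta=1-|z|^2$ and $B'=\{|z|^2<\frac{d+1}{d+2}\}$. From $\operatorname{div}(z\zeta^{j+1})=\zeta^j(d\zeta-2(j+1)|z|^2)$ we get
$$\zeta^j\le-\operatorname{div}(z\zeta^{j+1})+(d+1)1_{B'}\quad\text{on }B.$$
Multiply by $|u-\bar u|$, where $\bar u$ is the mean of $u$ on $B'$. Integration by parts and the Poincaré inequality on $B'$ give $\int_B\zeta^j|u-\bar u|\le C\int_B\zeta^{j+1}d|Du|$. Finally, $\int_B\psi u=\int_B\psi(u-\bar u)$. ■

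### A.2. Proofs of Theorems 6 and 7

We measure how far $u$ is from a multiple of $1_{B+c}$ by
$$\mathcal E_\pi(u,c)=\int\pi(x)(1-|x-c|)_+^2\,d|Du|(x)+\int\pi(x)(|x-c|^p-1)_+\,u(x)\,dx,$$
omitting the second term when $p=\infty$. For a bounded Borel field $\beta$, set
$$\mathcal E_\pi[\beta]=\int\mathcal E_\pi(K_y,y+\beta(y))\,d\lambda(y),\qquad\tilde\epsilon=\epsilon+\beta(x+\epsilon).$$

**Lemma 14** *Let $\pi$ be associated with a $\theta$-slow $\phi$, where $\theta\le\theta_0(d,p)$. Let $\mu$ be regular and within the budget.*

1. *Let $p<\infty$, and let $\tau(z)$ be either $z$ or $|z|^{p-2}z$. There is a positive function $\kappa=\frac{d+p}p\pi+O(\theta^2\pi)$ such that, for every $\beta$,*
$$d\int\pi\gamma+\tfrac14\mathcal E_\pi[\beta]\le\int\nabla\pi\cdot E\tau(\tilde\epsilon)+\int\kappa\,\big(E|\tilde\epsilon|^p-a\big).\tag{5}$$
2. *If $p=\infty$, then $d\int\pi\gamma+\frac14\mathcal E_\pi[0]\le0$.*

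**Proof** We use a calibration, as in the theory of Cheeger sets (Alter et al., 2005).

*Part 1.* Write $s=|z|$. Define $G(z)=(1+q(z))z$ for $s\le1$ and $G(z)=z/s$ for $s>1$. On $B$, the radial derivative of $|G|$ is $\frac{p+1}p(1-s^p)\ge1-s$. Hence $|G|\le1-\frac12(1-s)_+^2$ everywhere. Direct calculation gives
$$\operatorname{div}G=d+\tfrac{d+p}p(a-s^p)+S,\tag{6}$$
where $S=0$ on $B$ and, outside $B$,
$$S=\tfrac{d+p}p(s^p-1)-(d-1)(1-1/s)\ge\tfrac{p+1}p(s^p-1).$$

The radial field $G-\tau$ vanishes on $\partial B$. Its norm is at most $C(1-s)$ inside $B$ and at most $s^p-1$ outside. On $B$ it equals $-\nabla Q$ for a radial $C^1$ function $Q$ that vanishes off $B$. Put $k=(\Delta\phi*Q)/\int q$. Then
$$|k|\le C\theta^2\pi,\qquad\int k=0,\qquad k*q=\Delta\pi*Q.\tag{7}$$
The last identity is the reason for the convolution in Definition 5.

Fix a center $c$, let $z=x-c$, and define
$$F=\pi(x)G(z),\qquad\Psi=\pi(x)\Big[d+\tfrac{d+p}p(a-s^p)\Big]+\nabla\pi(x)\cdot\tau(z)+k(x)\frac{1-s^p}p .$$
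Let $\psi=\operatorname{div}F-\Psi$. For $s>1$ and small $\theta_0$, the bound $|\nabla\pi|\le\theta\pi$ gives
$$\psi\ge(1+1/p-C\theta)\,\pi\,(s^p-1)\ge\pi\,(s^p-1).$$
For $s<1$ we have $\psi=-\nabla\pi\cdot\nabla Q-kq$, so $|\psi|\le C\theta\pi(c)(1-s)$. Moreover, by (7),
$$\int_{B+c}\psi=\Delta\pi*Q(c)-k*q(c)=0 .$$
On $B+c$ the weight $\pi$ is within a factor $e^\theta$ of $\pi(c)$. For small $\theta_0$, Lemma 13 therefore gives $|\int_{B+c}\psi u|\le\frac14\int\pi(1-s)_+^2\,d|Du|$. Together with (3), this yields
$$\int\pi\,d|Du|\ge\int u\operatorname{div}F+\tfrac12\int\pi(1-s)_+^2\,d|Du|\ge\int u\Psi+\tfrac14\mathcal E_\pi(u,c).$$

Take $u=K_y$ and $c=y+\beta(y)$, so that $z=-\tilde\epsilon$, and integrate in $\lambda$. All terms are integrable, because $|\Psi|\le C\pi(1+s^p)$ and $\mu$ is within the budget. Since $\int k=0$, the term $\int k(1-E|\tilde\epsilon|^p)$ equals $\int k(a-E|\tilde\epsilon|^p)$. Now (4) gives (5) with $\kappa=((d+p)\pi+k)/p$.

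*Part 2.* For $\lambda$-almost every $y$, the function $u=K_y$ vanishes almost everywhere off $B+y$. Let $\sigma$ be surface measure on $\partial B$. Put $z=x-y$, $F=\pi(x)z$, and $\Psi=(\phi*\sigma)/\omega_d$. On $B+y$, the function $\psi=\operatorname{div}F-\Psi$ satisfies $|\psi|\le C\theta\pi(y)$, and its integral is $\pi*\sigma(y)-\Psi*1_B(y)=0$. By (3) and Lemma 13 with $j=0$,
$$\int\pi\,d|Du|\ge\int u\operatorname{div}F+\int\pi(1-|z|)_+\,d|Du|\ge\int u\Psi+\tfrac14\mathcal E_\pi(u,y).$$
Integrate in $\lambda$, and use (4) and $\int\Psi=d\int\pi$. ■

**Proof of Theorem 6** Apply Lemma 14 with $\tau(z)=z$ and $\beta=0$. The last term of (5) is nonpositive by the budget. ■

**Lemma 15** *If a scheme within the budget has $\gamma\ge0$, and $\mathcal E_\pi[0]=0$ for some continuous $\pi>0$, then it is ball smoothing.*

**Proof** For almost every $y$ we have $K_y=n(y)1_{B+y}$ almost everywhere, for some number $n(y)$. The measure $\nu=n\lambda$ satisfies $\nu*1_B=1$ almost everywhere, so it is tempered. By (4), the measure $\nu*\sigma$ has a density bounded by $d$. Since $(\nu*\sigma)*1_B=1*\sigma=d\omega_d$, that density equals $d$.

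Thus $T=\nu-\omega_d^{-1}$ satisfies $T*1_B=T*\sigma=0$. We conclude as in the Pompeiu problem (Zalcman, 1972). The Fourier transforms of $1_B$ and $\sigma$ are smooth and nonzero at the origin. They are multiples of $|\xi|^{-d/2}J_{d/2}(|\xi|)$ and $|\xi|^{1-d/2}J_{d/2-1}(|\xi|)$, and Bessel functions of consecutive orders have no common positive zero. Hence $\widehat T=0$. So $P_x$ is uniform on $B+x$ for almost every $x$, and by continuity for every $x$. ■

**Proof of Theorem 7** The function $\phi=\exp(-\sqrt{1+t^2|x-x_0|^2})$ is $Ct$-slow, and its associated weight satisfies
$$e^{-1-t}\le\pi(x)\,e^{t|x-x_0|}\le e^t .$$
For small $t$, Lemma 14 gives $d\int\pi\gamma+\frac14\mathcal E_\pi[0]\le0$ under either hypothesis. The first claim follows once $e^{1+2t}\le3$. The second follows from Proposition 4 and Lemma 15. ■

### A.3. Proof of Theorem 9

For $p<\infty$, from now on let $\tau(z)=|z|^{p-2}z$, the gradient of the $C^2$ function $|z|^p/p$. Symmetry and the divergence theorem give
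$$E\tau(Z)=0,\qquad E\,\tau(Z)Z^\top=\frac{I}{d+p},\qquad E\,D\tau(Z)=I.\tag{8}$$
Write $\mathcal I(\phi)=\int|\nabla\phi|^2/\phi$. The next lemma chooses $\beta$ so that the unknown term $E\tau(\epsilon)$ cancels from (5).

**Lemma 16** *Let $p<\infty$, and let $\phi$ be $\theta$-slow for some $\theta$. Put $\xi=-\nabla\log\phi/(d+p)$ and $\beta_t=t\,\xi(t\,\cdot)$, and let $\pi_t$ be associated with $\phi_t=\phi(t\,\cdot)$. If $\mu^t$ are schemes within the budget with gains $\gamma_t\ge-Ct^2$, then*
$$\limsup_{t\downarrow0}\ t^{d-2}\Big(d\int\pi_t\gamma_t+\tfrac14\mathcal E_{\pi_t}[\beta_t]\Big)\le\frac{\mathcal I(\phi)}{2(d+p)}.$$

**Proof** *Expansion.* The function $\phi_t$ is $t\theta$-slow, so (5) applies for small $t$. The field $\xi$ and its first two derivatives are bounded. Evaluating $\xi$ and $D\xi$ at $X=tx$, Taylor's theorem gives
$$\begin{aligned}\tau(\tilde\epsilon)&=\tau(\epsilon)+t\,D\tau(\epsilon)\xi+t\,e_t,\\ \tfrac1p|\tilde\epsilon|^p&=\tfrac1p|\epsilon|^p+t\,\tau(\epsilon)\cdot\xi+t^2\Big(\tau(\epsilon)\cdot D\xi\,\epsilon+\tfrac12\xi^\top D\tau(\epsilon)\xi\Big)+t^2e_t .\end{aligned}$$
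Here $e_t$ denotes any remainder that is bounded by $C(1+|\epsilon|^p)$ and tends to zero uniformly over all $X$ and bounded $\epsilon$. Since $q$ is even,
$$\nabla\pi_t=-(d+p)\,t\,\phi_t\,\xi+O(t^3\phi_t),\qquad\kappa=\tfrac{d+p}p\phi_t+O(t^2\phi_t).$$
Substitute into (5) and discard $\int\kappa(E|\epsilon|^p-a)\le0$. The terms $t\,\tau(\epsilon)\cdot\xi$ cancel, leaving
$$t^{d-2}\Big(d\int\pi_t\gamma_t+\tfrac14\mathcal E_{\pi_t}[\beta_t]\Big)\le(d+p)\int\Big(\tau(\epsilon)\cdot D\xi\,\epsilon-\tfrac12\xi^\top D\tau(\epsilon)\xi+e_t\Big)d\nu_t,\tag{9}$$
where $\nu_t(dX,d\epsilon)=\phi(X)\,dX\,\mu^t_{X/t}(d\epsilon)$.

The right side of (9) is bounded, so $t^d\mathcal E_{\pi_t}[\beta_t]=O(t^2)$. As $|\tilde\epsilon-\epsilon|\le Ct$, it follows that
$$\int_{|\epsilon|>s}|\epsilon|^p\,d\nu_t\to0\qquad\text{for every }s>1.\tag{10}$$

*The averaged noise becomes uniform.* Fix a probability density $\chi\in C_c^\infty$, and let $\bar\mu_t=\int\chi(X)\mu^t_{X/t}\,dX$. Given a field $V\in C_c^1$, apply (3) to $K_y$ and $F(x)=-t^d\chi(tx)V(y-x)$, and integrate in $\lambda$:
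$$\int\operatorname{div}V\,d\bar\mu_t\le t^d\iint\chi(tx)\,|V(y-x)|\,d|DK_y|(x)\,d\lambda(y)+O(t).$$
By (4), the right side is at most $d\sup|V|+o(1)$. So every weak limit of the tight family $\bar\mu_t$ has a $BV$ density. If $V$ is compactly supported in $B$, the right side is at most $Ct^d\mathcal E_{\pi_t}[\beta_t]+O(t)=o(1)$, so this density is constant on $B$. By (10) it vanishes outside $B$. Hence $\bar\mu_t$ converges to the law of $Z$. Since $\chi$ was arbitrary, $\nu_t$ converges weakly to the product of $\phi\,dX$ and the law of $Z$.

*The limit.* By (10) and (8), the right side of (9) tends to
$$\int\phi\Big(\operatorname{div}\xi-\tfrac{d+p}2|\xi|^2\Big)=\tfrac{d+p}2\int\phi|\xi|^2=\frac{\mathcal I(\phi)}{2(d+p)}.\qquad■$$

For $v\in C_c^\infty$ and $\eta>0$, we will use the function
$$\phi=v^2+\eta\,e^{-\sqrt{1+|x|^2}},\qquad\text{for which}\quad\mathcal I(\phi)\le4\int|\nabla v|^2+C\eta\tag{11}$$
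by subadditivity of $\mathcal I$. It is $\theta$-slow for some $\theta$.

We also record a consequence of (8) and Taylor's theorem. For a vector $u=O(\ell)$ and a matrix $M=O(\ell^2)$, uniformly as $\ell\to0$,
$$\tfrac1pE\,\big|Z+u+MZ+O(\ell^3)\big|^p=\frac ap+\frac{\operatorname{tr}M}{d+p}+\frac{|u|^2}2+o(\ell^2).\tag{12}$$

**Proof of Theorem 9** *Unbiased schemes, or $p=\infty$.* Ball smoothing attains every $W\le0$. Conversely, substitute $x=x_0+Rz$ in Theorem 7, divide by $R^{d+2}$, and let $R\to0$ and then $\eta\to0$. This gives $W(x_0)_+\le3W(x_0)_-$, so $W\le0$. For $p=\infty$, this condition is equivalent to (1).

*Necessity for $p<\infty$.* Rescaling the schemes of Definition 8 to the budget $(p,1)$, with $t=R$, gives $\gamma_t(x)\ge t^2(W(tx)-\eta)$. Since $\eta$ is arbitrary, Lemma 16 yields $d\int\phi W\le\mathcal I(\phi)/(2(d+p))$. The functions (11) then give (1).

*Sufficiency for $p<\infty$.* We use the Allegretto–Piepenbrink theorem (Simon, 1982, Theorem C.8.1): if $U$ is bounded and $\int Uv^2\le\int|\nabla v|^2$ for all $v\in C_c^\infty$, then $\Delta h+Uh=0$ has a positive solution on $\mathbb R^d$.

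Take $U=\frac12d(d+p)W$. By Harnack's inequality and the interior gradient estimate, $\xi_0=\nabla\log h$ is bounded. It satisfies $\operatorname{div}\xi_0+|\xi_0|^2=-U$. Convolve $\xi_0$ and $W$ with the same mollifier to obtain $\xi$ and $W_1$, with $|W_1-W|\le\eta$. Both have bounded derivatives of all orders, and by Jensen's inequality,
$$\operatorname{div}\xi+|\xi|^2\le-\tfrac12d(d+p)W_1 .$$

Let $\alpha=2/(d+p)$. Define a scheme by the output
$$Y+\alpha R^2\xi(Y),\qquad Y=x+\rho(x)Z,\qquad\rho(x)=R\big(1+R^2(W_1(x)-\eta)\big).$$
Then $\epsilon/R$ has the form in (12), with $\ell=R$, $u=\alpha R\xi(x)$, and $M=R^2((W_1-\eta)I+\alpha D\xi)$. Moreover,
$$\frac{\operatorname{tr}M}{d+p}+\frac{|u|^2}2=R^2\Big(a(W_1-\eta)+\frac{2(\operatorname{div}\xi+|\xi|^2)}{(d+p)^2}\Big)\le-a\eta R^2 .$$
So the scheme is within the budget for small $R$.

Applying a fixed map to $Y$ does not increase total variation. Translating the ball and then dilating it therefore gives $L\le(c_d+d|\nabla\rho|)/\rho$. Since $|\nabla\rho|=O(R^3)$, we obtain $\gamma\ge R^2(W_1-\eta)-O(R^3)\ge R^2(W-3\eta)$ for small $R$. ■

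### A.4. Proofs of Theorems 10 and 11

The following lemma converts spare noise budget into larger radii at every margin.

**Lemma 17** *Let $T_0,T_1$ be Borel maps, let $\rho\ge2$, and let $w\colon\mathbb R^d\to(0,1]$ be such that $\log w$ is $(c_d/3)$-Lipschitz. The scheme that outputs $T_1(x+\rho Z)$ with probability $w(x)$, and $T_0(x+Z)$ otherwise, satisfies (2).*

**Proof** Let $t=|x-x'|<2$, and let $w_{\min}\le w_{\max}$ be the values of $w$ at $x$ and $x'$. Log-concavity gives $\Omega(t/\rho)\ge\Omega(t/2)\ge e^{c_dt/2}\Omega(t)$, and by assumption $w_{\min}\ge e^{-c_dt/3}w_{\max}$. Coupling the two components separately,
$$1-\mathrm{TV}(P_x,P_{x'})\ge w_{\min}\Omega(t/\rho)+(1-w_{\max})\Omega(t)\ge\Omega(t)\big(1+w(x)(e^{c_dt/6}-1)\big).$$
The last expression is continuous in $t$ and exceeds $1-m$ on $[0,r_1(m)]$. Hence $r^\mu(x,m)>r_1(m)$. Letting $t\to0$ gives $\gamma\ge w/6$. ■

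**Proof of Theorem 10** The case $p=\infty$ follows from Proposition 4 and Theorem 7, so let $p<\infty$.

Suppose that $d\le2$ and that $\mu$ has no sacrificial point, so that $\gamma\ge0$. Apply Lemma 16 with $\mu^t=\mu$ and with $\phi$ as in (11), where $v(0)=1$. As $t\downarrow0$, we have $t^{d-2}\ge1$, $\beta_t\to0$, and $\pi_t\to\phi(0)\ge1$ pointwise. By Fatou's lemma,
$$\tfrac14\mathcal E_1[0]\le\frac{4\int|\nabla v|^2+C\eta}{2(d+p)}.$$
For $d\le2$, the infimum of $\int|\nabla v|^2$ over $v\in C_c^\infty$ with $v(0)=1$ is zero. Hence $\mathcal E_1[0]=0$, and Lemma 15 applies.

Now let $d\ge3$. For a large constant $A$, put
$$\ell(x)=(A^2+|x|^2)^{-1/2},\qquad\alpha=\frac{d-2}{d+p},\qquad\beta(y)=-\alpha\,\ell(y)^2y,\qquad T_0(y)=y+\beta(y).$$
Then $|\beta|\le\alpha\ell$ and $\operatorname{div}\beta\le-\alpha(d-2)\ell^2$. Also, $|D^j\beta|\le C\ell(x)^{j+1}$ on $B+x$ for $j\le2$, uniformly in $A\ge1$. Apply (12) with $u=\beta(x)$ and $M=D\beta(x)$. For large $A$ and every $x$,
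$$E|T_0(x+Z)-x|^p\le a-\tfrac14p\alpha^2\ell(x)^2 .$$
Use Lemma 17 with $T_1$ the identity, $\rho=2$, and $w=2^{-p-2}p\alpha^2\ell^2$. Its hypotheses hold for large $A$, since $|\nabla\log w|\le1/A$. The resulting scheme has $E|\epsilon|^p\le2^pw+a-\frac14p\alpha^2\ell^2=a$. ■

**Proof of Theorem 11** *Part 1.* Taking $c$ small forces $d\ge(\log2)/c$ to be large. We specify the ingredients of Lemma 17.

Let $T_1$ map each point to a nearest data point, with ties broken by index. Fix $x$, let $x_j=T_1(x)$, and put
$$\Lambda=\max_{i:\,x_i\ne x_j}\frac{|Z\cdot(x_i-x_j)|}{|x_i-x_j|},$$
with $\Lambda=0$ if there is no such $i$. One-dimensional marginals of $Z$ are subgaussian with variance proxy $C/d$, so $E\Lambda^2\le C(\log N)/d$. If $T_1(x+\rho Z)=x_i$, then
$$|x-x_i|^2-H(x)^2\le2\rho\,Z\cdot(x_i-x_j)\le2\rho\Lambda\big(|x-x_i|+H(x)\big),$$
and hence $|x-x_i|\le H(x)+2\rho\Lambda$. Choose $\rho=c'\sqrt{d/\log N}$ with $c'$ a small absolute constant, so that
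$$E|T_1(x+\rho Z)-x|^2\le\big(H(x)+\tfrac18\big)^2.\tag{13}$$
We take $c\le c'$ small enough that $\rho\ge2$.

To define $T_0$, put $n=(d-2)/2$ and
$$s_i(y)=\sqrt{1+|y-x_i|^2},\qquad h=\sum_is_i^{-n},\qquad\beta=\frac{\nabla\log h}{36\,n},\qquad T_0(y)=y+\beta(y).$$
Then $|\beta|^2\le36^{-2}/(1+H^2)$. Differentiation gives $\Delta s_i^{-n}\le-n^2s_i^{-n-2}$, and the power mean inequality gives
$$h^{-1}\sum_is_i^{-n-2}\ge(h/N)^{2/n}\ge\frac{N^{-2/n}}{1+H^2}.$$
Therefore
$$\operatorname{div}\beta\le\frac{\Delta h}{36\,nh}\le-\frac{nN^{-2/n}}{36(1+H^2)}.$$

By the divergence theorem, $2E[Z\cdot\beta(x+Z)]=E[(1-|Z|^2)\operatorname{div}\beta(x+Z)]$, and $E(1-|Z|^2)=2/(d+2)$. On $B+x$, the function $1+H^2$ is within a factor $3$ of its value at $x$. For small $c$ we also have $\frac{2n}{d+2}N^{-2/n}\ge\frac12$. Combining these facts,
$$E|T_0(x+Z)-x|^2\le a-\Big(\frac1{216}-\frac3{36^2}\Big)\frac1{1+H(x)^2}=a-\frac1{432(1+H(x)^2)}.\tag{14}$$

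Finally, let $w=\exp(-\frac{c_d}3(H-\frac12)_+)$. Lemma 17 gives (2), and it remains to check the budget and the radius near the data.

Where $H\le\frac34$, both (13) and (14) are at most $a$, provided that $d\ge7$. Where $H>\frac34$, we have $w\le e^{-c_dH/9}$. Since $c_d\ge\sqrt d/3$, for large $d$ this implies $w(H+\frac18)^2\le1/(432(1+H^2))$. So the scheme is within the budget everywhere.

If $H(x)\le\frac14$ and $|\delta|\le\frac14$, then $w(x)=w(x+\delta)=1$, and $\mathrm{TV}(P_x,P_{x+\delta})\le1-\Omega(|\delta|/\rho)$. Hence $r^\mu(x,m)\ge\min\{\rho\,r_1(m),\frac14\}$.

*Part 2.* Let $k=\lfloor\log_{49}N\rfloor$, so that $2\le k\le d$. Let $\mathcal B$ be the closed ball of radius $6$ in a $k$-dimensional subspace. It has a $\frac14$-net of at most $49^k\le N$ points, which we include in the data.

Suppose that a scheme within the budget has $L\le L_0$ on $\mathcal B$. Project its inputs onto $\mathcal B$ and its outputs onto the subspace. This gives a scheme on $\mathbb R^k$ with sensitivity at most $L_0$, whose mean-square noise is at most $1$ on $\mathcal B$.

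Work in dimension $k$ with $p=2$, so that (6) gives $\operatorname{div}G\ge\frac{3k}2-\frac{k+2}2|z|^2$. Apply (3) and (4) to $F=\pi(x)G(x-y)$ with $\pi=(6-|x|)_+$:
$$\frac{kL_0}{c_k}\int\pi\ge(k-1)\int\pi-\int|\nabla\pi|=\Big(k-1-\frac{k+1}6\Big)\int\pi\ge\frac k4\int\pi .$$
Thus $L_0\ge c_k/4$, and so every scheme within the budget has a point $x\in\mathcal B$ with $L(x)\ge c_k/5$. By Proposition 4, the limit inferior at this point is at most $5c_d/c_k\le C\sqrt{d/\log N}$. ■
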